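# A Nearly Quadratic Sample-Size Penalty for Functional EMUS with Two or More Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional EMUS estimates a marginal likelihood by solving one eigenvector problem built from posterior samples on a grid of hyperparameter values. We determine its worst-case sample complexity, up to logarithms, for a Gaussian latent variable model with a log-Lipschitz likelihood, a flat hyperprior on $[0,R]^p$ with $p\ge2$, and exact independent samples. For uniform relative error $\varepsilon\in[1/R,1]$ the answer is $R^{2p}/\varepsilon^2$, and the lower bound holds for every grid and allocation fixed before sampling. The optimal sample size is $R^p/\varepsilon^2$, again up to logarithms, and bridge sampling attains it. On samples that give bridge sampling a small fixed error, EMUS can be wrong by a factor $\exp(R^{1/2-o(1)})$. On regular grids that contain the integer lattice, the worst-case asymptotic relative variance has exact order $R^{2p}$, even if the allocation is optimized with full knowledge of the model. In the hard examples the marginal likelihood has a ridge that winds through the domain like a labyrinth. The penalty is proved for the estimator as proposed, and not for its iteration towards the Vardi estimator.

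**Keywords:** umbrella sampling, bridge sampling, normalizing constants, lower bounds, space-filling curves

**MSC2020 subject classifications:** Primary 65C05; Secondary 62F15, 60J10

## 1 Introduction

We study how much simulation the eigenvector method for umbrella sampling (EMUS) needs in order to recover a marginal likelihood as a function of the hyperparameters. We construct models on which it needs almost the square of the optimal number of samples, whatever design is fixed in advance. We also show that, up to logarithms, nothing worse can happen in the class from which these models are drawn.

A hierarchical model has latent variables $\theta$, hyperparameters $\lambda\in\Lambda\subset\mathbb R^p$ and marginal likelihood $u(\lambda)=\int p(y|\theta)\,p(\theta|\lambda)\,d\theta$. One can sample from the local posteriors $p(\theta|y,\lambda_i)$ at chosen points $\lambda_1,\dots,\lambda_L$. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026), henceforth PSW, estimate the values $u(\lambda_i)$ by the EMUS eigenvector of Thiede et al. (2016), and extend the estimate to all of $\Lambda$ by a reproducing identity. They prove uniform consistency and bound the asymptotic variance.

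PSW suggest three directions in which more should be true. They expect convergence rates that do not deteriorate with the spectral gap of the Gibbs sampler, and leave these open. They propose to optimize the simulation design. They also regard bridge sampling, which uses a few entries of the EMUS matrix along a chosen ordering, as a less efficient special case.

We examine these directions when $\theta|\lambda\sim\mathcal N(\lambda,I_p)$, $\Lambda=[0,R]^p$ and the log-likelihood is 1-Lipschitz. The table gives the worst-case number of exact independent samples needed for uniform relative error $\varepsilon\in[1/R,1]$. Here $p\ge2$, $R$ is large, the design is fixed before sampling, and constants depending on $p$ are omitted (Corollary 1).

| Method | Necessary | Sufficient |
|---|---|---|
| Functional EMUS with its best design | $\varepsilon^{-2}R^{2p}/(\log R)^{2p-2}$ | $\varepsilon^{-2}R^{2p}(\log R)^2$ |
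| Best estimator based on local samples | $\varepsilon^{-2}R^{p}$ | $\varepsilon^{-2}R^{p}(\log R)^3$, by bridge sampling |

Thus EMUS has a rate free of the spectral gap on this class. No fixed design improves that rate by more than logarithms, and bridge sampling is polynomially better. For the asymptotic variance on regular grids we remove the logarithms and let the allocation depend on the true model (Theorem 3).

The cause is that EMUS weights the samples from $\lambda_i$ by its estimate of $u(\lambda_i)$. Where $u$ is small, the samples have almost no influence, however many are drawn. Suppose that $u$ is large along a ridge that fills $\Lambda$, with valleys between neighbouring strands. To compare the two ends of the ridge, EMUS must then accumulate error along its whole length, which is nearly $R^p$. A path across the valleys has length of order $R$.

## 2 The model and the estimator

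### 2.1 A class of latent Gaussian models

Fix integers $p\ge2$ and $R\ge1$. Let $\Lambda=[0,R]^p$ carry a flat hyperprior, and let $\varphi$ be the standard normal density on $\mathbb R^p$. We write the likelihood as $e^{-V(\theta)}$ and define

$$\psi_\lambda(\theta)=e^{-V(\theta)}\varphi(\theta-\lambda),\qquad u(\lambda)=\int\psi_\lambda(\theta)\,d\theta,\qquad \pi_\lambda=\psi_\lambda/u(\lambda).$$

The class $\mathcal V$ consists of all $V$ satisfying

$$(LogLip)\qquad |V(\theta)-V(\theta')|\le|\theta-\theta'|\quad\text{for all }\theta,\theta'\in\mathbb R^p.$$

This is also the setting of umbrella sampling with harmonic biases and a bounded mean force.

**Remark 1.** A large $R$ arises from a large number of latent variables. Let $\vartheta_1,\dots,\vartheta_d$ be independent $\mathcal N(\mu,I_p)$ with $\mu\in[0,1]^p$, and let the likelihood depend on them through $\theta=d^{-1/2}\sum_k\vartheta_k$. By sufficiency we obtain the model above with $\lambda=\sqrt d\,\mu$ and $R=\sqrt d$. Up to logarithms, the two sample sizes in the table then grow as $d^{p}$ and $d^{p/2}$.

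Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences. A subscript $s$ indicates further dependence on $s$. We write $\pi(g)=\int g\,d\pi$.

### 2.2 The functional EMUS estimator

A *design* consists of points $\lambda_1,\dots,\lambda_L\in\Lambda$, not necessarily distinct, and integers $N_i\ge1$. Its *size* is $N=\sum_iN_i$. We abbreviate $u_i=u(\lambda_i)$ and $\pi_i=\pi_{\lambda_i}$, and always assume

$$(Exact)\qquad N_i\text{ samples are drawn from each }\pi_i,\text{ all of them independently}.$$

Let $\hat\pi_i$ be the empirical measure of the samples from $\pi_i$, and put

$$\kappa(\theta,\lambda)=\frac{\varphi(\theta-\lambda)}{\sum_k\varphi(\theta-\lambda_k)},\qquad \kappa_j=\kappa(\cdot,\lambda_j),\qquad F_{ij}=\pi_i(\kappa_j),\qquad \hat F_{ij}=\hat\pi_i(\kappa_j).$$

Both matrices are stochastic with positive entries. Since $\kappa(\cdot,\lambda)=\psi_\lambda/\sum_k\psi_{\lambda_k}$, we have

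$$u_iF_{ij}=u_jF_{ji},\qquad u(\lambda)=\sum_iu_i\,\pi_i\big(\kappa(\cdot,\lambda)\big).\tag{1}$$

The EMUS vector $(\hat u_i)$ is the positive solution of $\hat u_j=\sum_i\hat u_i\hat F_{ij}$, which is unique up to scale. The functional estimator of PSW is

$$\hat u(\lambda)=\sum_i\hat u_i\,\hat\pi_i\big(\kappa(\cdot,\lambda)\big),\tag{2}$$

and it satisfies $\hat u(\lambda_i)=\hat u_i$. As the scale is arbitrary, we measure the uniform relative error by

$$\Delta(\hat u,u)=\sup_\Lambda\log\frac{\hat u}{u}-\inf_\Lambda\log\frac{\hat u}{u}.$$

A general *estimator* is any measurable function of the design and the samples. As in Kong et al. (2003), it may use the ratios $\psi_\lambda/\psi_{\lambda'}$, which do not involve $V$, but not $V$ itself.

For an integer $m\ge1$, the regular grid of spacing $1/m$ is $\mathbb G_m=m^{-1}\mathbb Z^p\cap\Lambda$. The following estimates are proved in Appendix D.

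**Lemma 1 (Local estimates).** *Let $V\in\mathcal V$.*

*(a) The function $\log u$ is 1-Lipschitz, $c\le ue^{V}\le C$, and $ce^{-|x|}\varphi(x)\le\pi_\lambda(\lambda+x)\le Ce^{|x|}\varphi(x)$. In particular, $\pi_\lambda(e^{|\theta-\lambda|^2/4})\le C$.*

*(b) On $\mathbb G_m$, for $s\ge0$, $x,\lambda\in\Lambda$ and $\theta\in\mathbb R^p$,*

$$\kappa(\theta,\lambda)\le C_sm^{-p}\exp\{(s+\sqrt p)|\theta-x|-s|x-\lambda|\},\qquad F_{ij}\le C_sm^{-p}e^{-s|\lambda_i-\lambda_j|}.$$

*On $\mathbb G_1$ we also have $\kappa\le e^{p/8}$.*

*(c) There is $c_0=c_0(p)\in(0,1)$ such that, on $\mathbb G_m$, $F_{ij}\ge c_0m^{-p}$ whenever $|\lambda_i-\lambda_j|_\infty\le2$.*

### 2.3 Related error analyses

Thiede et al. (2016) give a one-dimensional scaling argument in which the errors of successive windows add up. They also observe numerically that the contributions to the EMUS error are concentrated on pathways of low free energy. Our examples take this observation to its extreme.

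Dinner et al. (2020) and PSW bound the asymptotic variance through the perturbation theory of Thiede et al. (2015). On $\mathbb G_1$ with large $R$, the bound in Theorem 1 of PSW is of order at least $L^3$. Lee, Santana-Gijzen and Weare (2026) prove finite-sample relative error bounds for a sparsified EMUS, in a more general setting that allows inexact sampling. Their Corollary 3.4 asks for at least order $L^3$ samples per window, hence $L^4$ in total. For our class we show that the correct order is $L^2$, with a logarithmic loss in the finite-sample case.

Iterating EMUS leads to the estimator of Vardi (1985), which is asymptotically efficient. Micaletto (2026) expresses its variance by effective resistances and an interpolated potential, and proves a two-point lower bound for general estimators. Proposition 2 below is the analogous identity for EMUS. A lower bound valid for all estimators cannot exhibit the penalty studied here, because bridge sampling avoids it. In the related Bradley–Terry problem, Chen (2023, Section 3.5) argues that the spectral method is likely to be inferior to maximum likelihood when the scores have a wide range. We know of no earlier lower bound that separates EMUS from the optimum for every design.

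## 3 A lower bound for every design

We compare two models that share a long ridge. In the second, the ridge is tilted so gradually that samples drawn near it cannot reveal the tilt. Samples drawn in the valleys may reveal it, but EMUS will not respond to them. Superscripts $0$ and $1$ refer to the two models, which are constructed in Appendix A.

**Lemma 2 (Labyrinth).** *There is $C_1=C_1(p)$ with the following property. Let $A>0$ and $C_1(1+A)\le W\le R/20$. Then there are smooth $V_0,V_1\in\mathcal V$, with Hessians of norm at most $1/2$, and a polygonal curve $\Gamma\subset\Lambda$, such that with $D=\operatorname{dist}(\cdot,\Gamma)$:*

*(i) $u^0\le1$ and $u^0\le u^1\le e^Au^0$ everywhere, $u^0\ge c$ where $D\le W/20$, and $u^0\le Ce^{-W/40}$ where $D\ge W/5$;*

*(ii) if $D(\lambda)\le W/5$, then $\mathrm{KL}(\pi^1_\lambda\|\pi^0_\lambda)\le CA^2(W^{2p-2}R^{-2p}+e^{-cW^2})$;*

*(iii) $\log(u^1/u^0)\le A/10$ within distance $W/20$ of the start of $\Gamma$, and $\log(u^1/u^0)\ge9A/10$ within distance $W/20$ of its end.*

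The insensitivity of EMUS is expressed by a deterministic inequality. It requires neither reversibility nor a small perturbation, so it applies at every sample size.

**Lemma 3 (Changing rows of small mass).** *Let $P,P'$ be stochastic matrices with positive invariant vectors $x,x'$, normalized arbitrarily. Suppose that their rows agree outside a set $O$, and put $r_i=x'_i/x_i$. Then for all $i,j$,*

$$x_iP_{ij}\,|r_i-r_j|\le\sum_{k\in O}x'_k.$$

*Proof.* Let $y=x'-r_jx$. Then $y_j=0$ and $y_i=x_i(r_i-r_j)$, which we may assume is nonzero. Take $S=\{k:y_k>0\}$ if $y_i>0$, and $S=\{k:y_k\ge0\}$ if $y_i<0$. In either case $S$ contains exactly one of $i,j$. We have $y^{\mathsf T}(I-P)=x'^{\mathsf T}(P'-P)$. Summing this identity over the coordinates in $S$ gives

$$\sum_{k\in S}|y_k|P(k,S^c)+\sum_{k\notin S}|y_k|P(k,S)=\sum_{k\in O}x'_k\{P'(k,S)-P(k,S)\}.$$

The left side is at least $|y_i|P_{ij}$, and the right side is at most $\sum_{k\in O}x_k'$. ∎

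**Theorem 1.** *There are $c,c_1>0$, depending only on $p$, for which the following holds. Let $2\le N\le e^{c_1R}$ and*

$$\varepsilon_N=\min\Big\{\frac{R^p}{\sqrt N\,(\log N)^{p-1}},\ \frac{R}{N^{1/(2p)}}\Big\}.$$

*There are smooth $V_0,V_1\in\mathcal V$, depending only on $p,R,N$, such that for every design of size at most $N$, functional EMUS satisfies*

$$\max_{k=0,1}\ \mathbb P_{V_k}\big\{\Delta(\hat u,u^k)>c\,\varepsilon_N\big\}\ge\frac25.$$

*In both models every local posterior is strongly log-concave, with condition number at most 3.*

*Proof.* Set

$$A=\alpha\varepsilon_N,\qquad \tau=A+\log N,\qquad \rho^2=B\tau,\qquad W=B^2\tau.$$

We choose $B$ large, then $\alpha\le1$ small, then $c_1\le1$ small, all depending only on $p$.

Since $\tau\ge(1+A)\log2$, a large $B$ gives $W\ge C_1(1+A)$ and $4\rho\le W/20$. Since $\varepsilon_N\le R$, we have $W\le B^2(\alpha+c_1)R\le R/20$. Thus Lemma 2 applies, and its Hessian bound gives the last assertion of the theorem. Moreover, $\log N\le R$ implies $\varepsilon_N\ge R/\sqrt N$, and $R\ge(\log2)/c_1\ge1/\alpha$. Hence

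$$A\ge N^{-1/2}.\tag{3}$$

Fix a design. Call $i$ *inner* if $D(\lambda_i)\le W/5$, and *outer* otherwise.

*Step 1: coupling the two runs.* By the definition of $\varepsilon_N$,

$$AW^{p-1}\le(2B^2)^{p-1}\max\{A^p,\,A(\log N)^{p-1}\}\le(2B^2)^{p-1}\alpha R^p/\sqrt N.$$

Also $NA^2\le e^{2\tau}$. By Lemma 2(ii), the Kullback–Leibler divergence between the two joint laws of all inner samples is therefore at most

$$C(2B^2)^{2p-2}\alpha^2+C\exp(2\tau-cB^4\tau^2)\le\frac1{50}.$$

By Pinsker's inequality, we can couple the runs under $V_0$ and $V_1$ so that all inner samples agree with probability at least $9/10$. By Lemma 1(a), every sample of run $0$ is within distance $\rho$ of its grid point, except with probability $CNe^{-\rho^2/4}\le1/10$. Let $\Omega$ be the event that both properties hold, so that $\mathbb P(\Omega)\ge4/5$.

It suffices to show that on $\Omega$ at least one run has $\Delta(\hat u^k,u^k)>A/4$. Suppose that neither does, and normalize the estimates so that

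$$1\le\hat u^k/u^k\le e^{A/4}\quad\text{on }\Lambda,\qquad k=0,1.\tag{4}$$

*Step 2: the grid must follow the ridge.* Suppose that some $\lambda\in\Gamma$ has no grid point within distance $4\rho$. A sample $\theta$ drawn at $\lambda_i$ in run $0$ then has $|\theta-\lambda|\ge3\rho$, so

$$\kappa(\theta,\lambda)\le\varphi(\theta-\lambda)/\varphi(\theta-\lambda_i)\le e^{-4\rho^2}.$$

Now (2), (4) and Lemma 2(i) give $c\le\hat u^0(\lambda)\le Ne^{A/4-4\rho^2}\le e^{(1-4B)\tau}$. This is false for large $B$.

Choose points along $\Gamma$, from its start to its end, with consecutive distances at most $\rho$. Replace each by a grid point within distance $4\rho$, and erase loops. This gives distinct indices $i_0,\dots,i_s$ with $s<N$. Consecutive grid points are at most $9\rho$ apart, and all lie within $W/20$ of $\Gamma$. The first and last lie within $W/20$ of its start and end, respectively. For consecutive indices $i,j$ we obtain

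$$\hat u^0_i\ge c,\qquad \hat F^0_{ij}\ge N^{-1}e^{-50\rho^2}.\tag{5}$$

The second bound holds because each sample at $\lambda_i$ is within $10\rho$ of $\lambda_j$, and the denominator of $\kappa$ is at most $N\varphi(0)$.

*Step 3: the estimate does not tilt.* On $\Omega$, the matrices $\hat F^0$ and $\hat F^1$ differ only in outer rows. By (4) and Lemma 2(i),

$$\sum_{k\text{ outer}}\hat u^1_k\le CNe^{5A/4-W/40}.$$

Put $r_i=\hat u_i^1/\hat u_i^0$, and note that $r_i\ge e^{-A/4}$. Apply Lemma 3 and (5) to each consecutive pair, and sum. For large $B$ this yields

$$\begin{aligned}|\log r_{i_s}-\log r_{i_0}|&\le CN^3\exp\{3A/2+50\rho^2-W/40\}\\&\le C\exp\{(3+50B-B^2/40)\tau\}\le\frac{e^{-\tau}}{10}\le\frac A{10},\end{aligned}$$

where the last step uses (3). On the other hand, (4) and Lemma 2(iii) imply

$$\log r_{i_s}-\log r_{i_0}\ge\Big(\frac{9A}{10}-\frac A4\Big)-\Big(\frac A{10}+\frac A4\Big)=\frac{3A}{10}.$$

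This contradiction proves the theorem with $c=\alpha/4$. ∎

The design may depend on both $V_0$ and $V_1$, provided it does not depend on which is true. The theorem covers irregular grids, unequal allocations, and the dense grids of PSW with one sample per point.

**Remark 2.** The argument does not need relative accuracy in the valleys. The two-sided bound (4) is used only where $D\le W/20$, and there $u^0$ is within a constant factor of its maximum. Elsewhere the much weaker bound $\hat u^k\le e^{A}\sqrt{u^0}$ suffices, with $W/80$ in place of $W/40$.

**Remark 3.** Lee et al. (2026) keep only the entries of $\hat F$ on a prescribed graph and add the others to the diagonal. On $\mathbb G_1$, Theorem 1 also holds for this variant if the graph contains all lattice edges. Each row still depends only on its own samples, and in Step 2 we may take a lattice path within distance $\sqrt p$ of $\Gamma$.

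## 4 Matching upper bounds

We use the bounded differences inequality (see Boucheron et al., 2013, Chapter 6). If $Y$ is a function of independent variables, and changing the $k$th variable changes $Y$ by at most $d_k$, then

$$\log\mathbb E\,e^{s(Y-\mathbb EY)}\le\frac{s^2}8\sum_kd_k^2\qquad\text{for all real }s.\tag{6}$$

### 4.1 Functional EMUS

The next result assumes nothing about the spectral gap of $F$ or the number of modes of $u$.

**Theorem 2.** *Let $V\in\mathcal V$. Draw $n$ samples at each point of $\mathbb G_1$, and put $\delta=R^p(\log N)/\sqrt N$. If $\delta\le c$, then $\Delta(\hat u,u)\le C\delta$ with probability at least $9/10$.*

*Proof.* Here $4\le L\le(2R)^p$ and $\sqrt{L/n}=L/\sqrt N\le C\delta/\log N$. For small $c$, the hypothesis therefore implies that $N$ is large, $L\le n$ and $N\le n^2$.

Let $T_a(P)$ be the determinant of $I-P$ with row and column $a$ removed. For irreducible stochastic $P$, the Markov chain tree theorem says that $(T_a(P))_a$ is a positive invariant vector. Put $\zeta=1/28$ and

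$$\mathcal B(\eta)=\{P\text{ stochastic}:\ |P_{ij}-F_{ij}|\le\eta F_{ij}^{\zeta}\text{ for all }i,j\}.$$

By Lemma 4 [Appendix B], if $\eta\le c_0/2$, then changing one row within $\mathcal B(\eta)$ changes $\log T_a$ by at most $C\eta$.

We first show that $\hat F$ is likely to lie in such a set. Let $t=3\log N$. By the inequalities of Bernstein and Markov, with probability at least $1-3N^{-3}$,

$$|\hat F_{ij}-F_{ij}|\le\sqrt{2F_{ij}t/n}+\min\{t/n,\ N^3F_{ij}\}.$$

Since $N^3\le n^6$ and $1\le t\le6\log n$, the minimum is at most

$$(t/n)^{1-\zeta}(n^6F_{ij})^\zeta\le tn^{-3/4}F_{ij}^\zeta\le C\sqrt{t/n}\,F_{ij}^\zeta.$$

Take $\eta=C\sqrt{(\log N)/n}$, which is at most $c_0/2$ for small $c$. Each row of $\hat F$ satisfies the constraints of $\mathcal B(\eta)$ with probability at least $1-3N^{-2}$.

Form $\tilde F$ by replacing every row that violates these constraints by the corresponding row of $F$. Then $\tilde F\in\mathcal B(\eta)$, its rows are independent, and $\mathbb P(\tilde F\ne\hat F)\le3/N$. By Cauchy–Schwarz,

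$$|\mathbb E\tilde F_{ij}-F_{ij}|\le\sqrt{F_{ij}/n}\,\sqrt{3}/N,$$

so $\mathbb E\tilde F\in\mathcal B(\sqrt3/(N\sqrt n))$. Changing its $L$ rows one at a time gives

$$|\log T_a(\mathbb E\tilde F)-\log T_a(F)|\le C/\sqrt n.$$

Let $Y_a=\log T_a(\tilde F)$. A determinant is linear in each row, so independence gives $\mathbb Ee^{Y_a}=T_a(\mathbb E\tilde F)$. Jensen's inequality and (6) with $s=1$ show that

$$0\le\log T_a(\mathbb E\tilde F)-\mathbb EY_a\le CL\eta^2.$$

By (6) and a union bound, $\max_a|Y_a-\mathbb EY_a|\le C\eta\sqrt{L\log N}$ with probability at least $0.99$. Each of the last three bounds is at most $C\delta$. After normalizing $\hat u$, we conclude that $\max_i|\log(\hat u_i/u_i)|\le C\delta$ with probability at least $0.95$.

Finally, let $\tilde u$ be given by (2) with $u_i$ in place of $\hat u_i$. The ratio $\hat u/\tilde u$ lies between the smallest and the largest $\hat u_i/u_i$. Summing Lemma 5 [Appendix B] over the unit cubes of $\Lambda$ gives $\mathbb E\sup_\Lambda|\tilde u/u-1|^2\le CL/n\le C\delta^2$. Markov's inequality completes the proof. ∎

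### 4.2 Bridge sampling along dyadic paths

By (1), $\hat F_{ij}/\hat F_{ji}$ estimates $u_j/u_i$. This is a bridge sampling estimator in the sense of Meng and Wong (1996). We multiply such ratios along paths that are chosen without regard to $u$.

**Proposition 1.** *Let $0<\varepsilon\le1$.*

*(a) For $R\ge2$ there are a design on $\mathbb G_1$ of size at most $C\varepsilon^{-2}R^p(\log R)^3$ and a bridge sampling estimator $\check u$ such that $\mathbb P\{\Delta(\check u,u)\le\varepsilon\}\ge9/10$ for all $V\in\mathcal V$.*

*(b) For $R\ge C$, if a design and an estimator achieve $\Delta\le\varepsilon$ with probability at least $3/4$ for all $V\in\mathcal V$, then $N\ge c\varepsilon^{-2}R^p$.*

*Proof.* (a) Let $2^{K-1}\le R<2^K$. For $x\in\mathbb G_1$ put $x^{(k)}=2^k\lfloor x/2^k\rfloor$, coordinatewise, so that $x^{(K)}=0$ and $x^{(0)}=x$. Join $x^{(k+1)}$ to $x^{(k)}$ by increasing the coordinates in order, and call this lattice path a *segment of level $k$*. It is determined by $x^{(k)}$ and has at most $2p2^k$ points. There are at most $(2R/2^k)^p$ segments of level $k<K$. The segments associated with $x$ form a monotone path $i_0,\dots,i_s$ from $0$ to $x$.

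Let $n=\lceil C_2\varepsilon^{-2}\log R\rceil$, with $C_2$ large. Set $N_i=nK2^{k}$, where $k$ is the highest level of a segment through $\lambda_i$. Since $p\ge2$, the size is at most $CnK^2R^p$, as required. Along each path, $\sum_t1/N_{i_t}\le2p/n$. Define

$$\check u_{i_s}=\prod_{t=1}^s\hat F_{i_{t-1}i_t}\big/\hat F_{i_ti_{t-1}}.$$

By Lemma 1(c) and Hoeffding's inequality, all entries of $\hat F$ between lattice neighbours exceed $c_0/2$ with probability at least $0.99$. On that event $\log\check u_{i_s}$ equals

$$Y_x=\sum_t\{f(\hat F_{i_{t-1}i_t})-f(\hat F_{i_ti_{t-1}})\},\qquad f(y)=\log\max\{y,c_0/2\}.$$

For $y\in[0,1]$ and $z\in[c_0,1]$ we have $|f(y)-\log z-(y-z)/z|\le C(y-z)^2$. Hence, by (1),

$$|\mathbb EY_x-\log(u(x)/u(0))|\le C\sum_t1/N_{i_t}\le C/n.$$

One sample at $\lambda_{i_t}$ changes $Y_x$ by at most $C/N_{i_t}$, and the squares of these bounds sum to at most $C/n$. By (6) and a union bound, with probability at least $0.99$,

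$$\max_x|Y_x-\log(u(x)/u(0))|\le C\sqrt{(\log R)/n}.$$

To extend the estimate, assign each $\lambda$ to a unit lattice cube $Q\subset\Lambda$ containing it. Apply (2) with the corners of $Q$ as the grid and with the values $\check u_i$. Let $\tilde u_Q$ be the same expression with the true values $u_i$, and put $Z_Q=\sup_Q|\tilde u_Q/u-1|$.

Lemma 5, translated and with $R=1$, gives $\mathbb EZ_Q\le C/\sqrt n$. Since $\kappa\le e^{p/8}$, one sample at a corner $\lambda_i$ changes $Z_Q$ by at most $C/N_i$. By (6), $\max_QZ_Q\le C\sqrt{(\log R)/n}$ with probability at least $0.99$. For large $C_2$ these bounds imply $\Delta(\check u,u)\le\varepsilon$.

(b) We use the usual two-point argument. Compare $V=0$ with $V_x(\theta)=\varepsilon(r_0-|\theta-x|)_+$, where $x\in\Lambda$. Since $V_x$ is $\varepsilon$-Lipschitz, its marginal likelihood satisfies $|\log u+V_x|\le C\varepsilon$. For a large constant $r_0$ and $R\ge2r_0$, the two marginal likelihoods are therefore more than $2\varepsilon$ apart in $\Delta$.

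The $\chi^2$ divergence between the local posteriors at $\lambda$ is at most $C\varepsilon^2\int_{|\theta-x|\le r_0}\varphi(\theta-\lambda)\,d\theta$. Averaging over $x\in\Lambda$, we find an $x$ for which the total Kullback–Leibler divergence is at most $C\varepsilon^2N/R^p$. Success under both models forces a total variation distance of at least $1/2$. Pinsker's inequality gives the claim. ∎

**Corollary 1.** *Let $N_{\rm EMUS}$ be the least size of a design for which functional EMUS has $\Delta\le\varepsilon$ with probability at least $3/4$ for every $V\in\mathcal V$. Define $N_{\rm opt}$ in the same way, allowing any estimator. For $R\ge C$ and $1/R\le\varepsilon\le1$,*

$$\frac{cR^{2p}}{\varepsilon^2(\log R)^{2p-2}}\le N_{\rm EMUS}\le\frac{CR^{2p}(\log R)^2}{\varepsilon^2},\qquad \frac{cR^p}{\varepsilon^2}\le N_{\rm opt}\le\frac{CR^p(\log R)^3}{\varepsilon^2}.$$

*Proof.* Apply Theorem 1 with $N=\lfloor c'\varepsilon^{-2}R^{2p}/(\log R)^{2p-2}\rfloor$. Since $\log N\le(2p+2)\log R$ and $\varepsilon^{1/p}\ge\varepsilon$, the ratio $\varepsilon_N/\varepsilon$ exceeds any given constant once $c'$ is small. For the upper bound, apply Theorem 2 with $n=\lceil C'\varepsilon^{-2}R^p(\log R)^2\rceil$ and $C'$ large. The rest is Proposition 1. ∎

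Theorem 1 applies in particular to the design of Proposition 1(a). For fixed $\varepsilon$ and large $R$, bridge sampling is accurate on that design. Under one of the two labyrinth models, EMUS computed from the same matrix $\hat F$ has $\Delta$ of order at least $\sqrt R/(\log R)^{3/(2p)}$, with probability at least $2/5$.

## 5 Asymptotic variance and optimal allocation

The design proposed in Section 4.4 of PSW minimizes an asymptotic variance over the sampling proportions on a fine grid. The optimal proportions depend on the true model, which Theorem 1 does not allow. We now treat that case.

Fix the grid, and let $N\to\infty$ with $N_i/N\to w_i>0$. For indices $a\ne b$, let $\phi$ solve

$$\sum_ju_iF_{ij}(\phi_i-\phi_j)=1_{\{i=b\}}-1_{\{i=a\}}.\tag{7}$$

A solution exists because $F$ is irreducible and the right side sums to zero. Define

$$\Phi=\sum_j\phi_j\kappa_j,\qquad J_i=u_i\operatorname{Var}_{\pi_i}(\Phi)^{1/2}.$$

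In electrical terms, $\phi$ is the potential of a unit current from $b$ to $a$, and $J_i$ measures the current near $\lambda_i$.

**Proposition 2.** *The variable $\sqrt N\{\log(\hat u_b/\hat u_a)-\log(u_b/u_a)\}$ is asymptotically centred normal, with variance*

$$\sigma^2_{ab}(w)=\sum_i\frac{J_i^2}{w_i}\ \ge\ \Big(\sum_iJ_i\Big)^2.\tag{8}$$

*For every bounded measurable $H$,*

$$\sum_iu_i\operatorname{Cov}_{\pi_i}(\Phi,H)=\pi_b(H)-\pi_a(H).\tag{9}$$

*Proof.* Normalize so that $\sum\hat u_i=\sum u_i$. Then $\hat u_i\to u_i$ almost surely, because the invariant vector is continuous at $F$. By (7) and the invariance of $(\hat u_i)$ under $\hat F$,

$$\frac{\hat u_b}{u_b}-\frac{\hat u_a}{u_a}=\sum_i\hat u_i\big((I-F)\phi\big)_i=\sum_i\hat u_i\{\hat\pi_i(\Phi)-\pi_i(\Phi)\}.$$

The central limit theorem and Slutsky's lemma give the equality in (8). The inequality is Cauchy–Schwarz.

For (9), the definition of $\kappa_j$ gives $\sum_iu_i\pi_i(\Phi H)=\sum_iu_i\phi_i\pi_i(H)$, while $\pi_i(\Phi)=(F\phi)_i$. The left side of (9) is thus $\sum_iu_i((I-F)\phi)_i\,\pi_i(H)$, and (7) applies. ∎

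**Theorem 3.** *Consider EMUS on $\mathbb G_m$, for any integer $m\ge1$.*

*(a) For every $V\in\mathcal V$, equal proportions give $\sigma_{ab}^2(w)\le CR^{2p}$ for all $a,b$.*

*(b) For $R\ge C$ there are $V_*\in\mathcal V$ and disjoint sets $S_0,S_1\subset\mathbb G_1$, none depending on $m$, with the following properties. Each set has at least $cR^p$ points, and $u\ge c\sup u$ on both. For all proportions $w$,*

$$\sigma_{ab}^2(w)\ge cR^{2p}\qquad\text{whenever }\lambda_a\in S_0,\ \lambda_b\in S_1.$$

*Proof.* For $x\in\mathbb G_1$ let $B_x=\{i:|\lambda_i-x|_\infty\le1\}$. Then $m^p\le|B_x|\le(3m)^p$, and each index belongs to between $1$ and $3^p$ of these sets. Also $L\le(2mR)^p$.

(a) Sum (7) over $S=\{i:\phi_i>t\}$, or over $S=\{i:\phi_i\ge t\}$. By detailed balance,

$$\sum_{i\in S,\,j\notin S}u_iF_{ij}(\phi_i-\phi_j)\le1,$$

and every term is nonnegative. Let $t_x$ be a median of $\phi$ on $B_x$. For $i,j\in B_x$, Lemma 1 gives $u_iF_{ij}\ge cm^{-p}u(x)$. Keeping only these pairs, and using both choices of $S$ with $t=t_x$, we obtain

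$$\sum_{i\in B_x}|\phi_i-t_x|\le C/u(x).$$

If $x,y$ are lattice neighbours, then $|B_x\cap B_y|\ge m^p$, and so $|t_x-t_y|\le Cm^{-p}/u(x)$. For general $x,y\in\mathbb G_1$, sum this bound along a monotone lattice path. As $\log u$ is 1-Lipschitz, it follows that

$$\sum_{j\in B_y}|\phi_j-t_x|\le Ce^{2|x-y|}/u(x).$$

Now use $\sum_j\kappa_j=1$ and Lemma 1(b) with $s=3$:

$$|\Phi(\theta)-t_x|\le\sum_y\sum_{j\in B_y}\kappa_j(\theta)|\phi_j-t_x|\le\frac{Ce^{C|\theta-x|}}{m^pu(x)}.$$

Choosing $x$ with $i\in B_x$, we get $J_i\le Cm^{-p}$ from Lemma 1(a). Hence $\sigma_{ab}^2=L\sum_iJ_i^2\le CR^{2p}$.

(b) Lemma 6 [Appendix C] provides a self-avoiding lattice path $x_0,\dots,x_\ell$ in $\mathbb G_1$ with

$$\ell\ge cR^p,\qquad |t-t'|\le C\exp(|x_t-x_{t'}|/8)\quad\text{for all }t,t'.\tag{10}$$

Set $V_*(\theta)=\min_t|\theta-x_t|$, and let $H(\theta)$ be the least minimizing $t$. Take $S_0=\{x_t:t\le\ell/3\}$ and $S_1=\{x_t:t\ge2\ell/3\}$. Then $u\le1$ everywhere, and $u_i\ge c$ for $i\in B_{x_t}$.

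The points $x_{H(\theta)}$ and $x_{H(\lambda)}$ are at most $2V_*(\lambda)+2|\theta-\lambda|$ apart. Thus (10) and Lemma 1(a) give

$$\pi_\lambda\big(\{H-H(\lambda)\}^2\big)\le Ce^{V_*(\lambda)/2}.\tag{11}$$

In particular, $\pi_b(H)-\pi_a(H)\ge\ell/3-C\ge\ell/4$.

Next we bound $E=\sum_iu_i\operatorname{Var}_{\pi_i}(\Phi)$, which equals $\pi_b(\Phi)-\pi_a(\Phi)$ by (9). Let $i\in B_{x_t}$ and $x\in\{x_t,x_{t+1}\}$. The density ratio $\pi_x/\pi_i$ is at most $Ce^{C|\theta-\lambda_i|}$, so its variance under $\pi_i$ is bounded. Therefore

$$|\pi_x(\Phi)-\pi_i(\Phi)|^2=\operatorname{Cov}_{\pi_i}(\pi_x/\pi_i,\Phi)^2\le Cu_i\operatorname{Var}_{\pi_i}(\Phi).$$

Averaging over $i\in B_{x_t}$ and summing over $t$ gives

$$E^2\le\ell\sum_t|\pi_{x_{t+1}}(\Phi)-\pi_{x_t}(\Phi)|^2\le C\ell m^{-p}E.$$

Hence $E\le C\ell m^{-p}$.

Apply (9) to $H$, and split the sum according to whether $V_*(\lambda_i)\le M$. By (11), Cauchy–Schwarz and $u_i\le Ce^{-V_*(\lambda_i)}$,

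$$\frac\ell4\le Ce^{M/4}\sum_iJ_i+E^{1/2}\big(CLe^{-M/2}\big)^{1/2}\le Ce^{M/4}\sum_iJ_i+C\ell e^{-M/4}.$$

The last step uses $m^{-p}L\le C\ell$. A large constant $M$ now gives $\sum_iJ_i\ge c\ell$, and (8) completes the proof. ∎

**Remark 4.** Normalize $\hat u$ and $u$ to have equal sums over the grid, and let $s_i^2$ be the asymptotic variance of $\hat u_i/u_i$. This is the quantity bounded in Theorem 1 of PSW. We have $\sigma_{ab}\le s_a+s_b$. Also $s_b\le\max_a\sigma_{ab}$, because $\hat u_b/u_b-1$ is a weighted average of the differences $\hat u_b/u_b-\hat u_a/u_a$. On $\mathbb G_1$ the worst case of $\max_is_i^2$ therefore has exact order $L^2$, for equal and for optimal proportions. By contrast, bridge sampling along a monotone lattice path from $\lambda_a$ to $\lambda_b$, with half the effort spread evenly over that path, has asymptotic variance at most $CR^2$ by Lemma 1(c).

## 6 Discussion

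On the class studied here, functional EMUS needs a number of samples polynomial in $R$, whatever the spectral gap. Its worst-case exponent is $2p$, whereas the optimal exponent is $p$. The loss occurs with exact, well-conditioned local samplers, and it comes from the way the samples are combined.

The examples are constructed worst cases. They contradict none of the theorems of PSW, and they do not suggest poor performance on marginal likelihoods with simple geometry. The finite-sample bounds leave logarithmic gaps. Theorem 1 concerns designs fixed in advance, and Theorem 3 concerns arbitrary limiting proportions on regular grids, so fully adaptive placement of grid points is not covered.

Neither theorem applies to iterated EMUS, or to a computational hyperprior chosen from a pilot estimate so as to flatten $u$. Both devices restore the influence of the samples in the valleys. Our results give a reason to use such a device, or a fixed system of short paths, when there are several hyperparameters and the marginal likelihood may be rugged.

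## References

Alber, J. and Niedermeier, R. (2000). On multidimensional curves with Hilbert property. *Theory Comput. Syst.* 33, 295–312.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Dinner, A. R., Thiede, E. H., Van Koten, B. and Weare, J. (2020). Stratification as a general variance reduction method for Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.* 8, 1139–1188.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *J. R. Stat. Soc. B* 65, 585–618.

Lee, H., Santana-Gijzen, M. and Weare, J. (2026). Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717.

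Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* 6, 831–860.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Osgood, W. F. (1903). A Jordan curve of positive area. *Trans. Amer. Math. Soc.* 4, 107–112.

Papaspiliopoulos, O., Stumpf-Fétizon, T. and Weare, J. (2026). Functional estimation of the marginal likelihood. arXiv:2602.07148.

Thiede, E., Van Koten, B. and Weare, J. (2015). Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.* 36, 917–941.

Thiede, E. H., Van Koten, B., Weare, J. and Dinner, A. R. (2016). Eigenvector method for umbrella sampling enables error analysis. *J. Chem. Phys.* 145, 084115.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* 13, 178–203.

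## A Appendix for the Lower Bound

*Proof of Lemma 2.* Let $k=\lfloor R/W\rfloor\ge20$. Let $\Gamma$ be a nearest-neighbour path that visits each point of $W\{0,\dots,k\}^p$ once, for example the back-and-forth ordering. Parametrize it by arc length as $\gamma:[0,\ell]\to\Lambda$. Then

$$\ell=W\{(k+1)^p-1\}\ge\max\{400W,\ R^p/(2W^{p-1})\}.$$

Disjoint edges of this lattice are at least $W$ apart. Hence

$$|\gamma(s)-\gamma(t)|<W\quad\Longrightarrow\quad|s-t|\le2W.\tag{12}$$

Let $H(x)$ be the least $t$ with $|x-\gamma(t)|=D(x)$. Let $\chi$ be a smooth probability density supported in the ball of radius $W/20$, obtained by dilating a fixed one. Define

$$V_0=\tfrac12(D-W/10)_+*\chi,\qquad h=\ell^{-1}H*\chi,\qquad V_1=V_0-Ah.$$

We have $|\nabla V_0|\le1/2$ and $|\nabla^2V_0|\le C/W$. Also $0\le h\le1$ and $|\nabla^jh|\le CW^{-j}$ for $j=1,2$. For large $C_1$ it follows that $A|\nabla h|\le1/2$, that both potentials lie in $\mathcal V$, and that both Hessians have norm at most $1/2$.

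The potential $V_0$ is nonnegative, vanishes where $D\le W/20$, and is at least $W/40$ where $D\ge W/5$. Together with $0\le h\le1$ and Lemma 1(a), this proves (i).

Suppose that $D(x)\le2W/5$ and $|y-x|\le W/20$. The points $\gamma(H(x))$ and $\gamma(H(y))$ are then at most $9W/10$ apart, so $|H(y)-H(x)|\le2W$ by (12). Consequently

$$|\nabla h(x)|=\frac1\ell\Big|\int\{H(y)-H(x)\}\nabla\chi(x-y)\,dy\Big|\le\frac C\ell.$$

Fix $\lambda$ with $D(\lambda)\le W/5$, and let $g(x)=A\{h(\lambda+x)-h(\lambda)\}$. Then $|g(x)|\le CA|x|/\ell$ for $|x|\le W/5$, and $|g(x)|\le\min\{A,|x|/2\}$ for all $x$. Using $(e^g-1)^2\le g^2e^{2|g|}$ and Lemma 1(a),

$$\beta^2:=\int(e^{g(x)}-1)^2\,\pi^0_\lambda(\lambda+x)\,dx\le CA^2(\ell^{-2}+e^{-cW^2}).$$

In particular, $\beta\le CA/W\le\min\{A,1\}/100$ for large $C_1$. Let

$$Z=\int e^{g(x)}\pi^0_\lambda(\lambda+x)\,dx=e^{-Ah(\lambda)}u^1(\lambda)/u^0(\lambda).$$

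Then $|Z-1|\le\beta$, and the ratio $\pi^1_\lambda/\pi^0_\lambda$ at $\lambda+x$ is $e^{g(x)}/Z$. Thus $\mathrm{KL}(\pi^1_\lambda\|\pi^0_\lambda)\le\chi^2(\pi^1_\lambda\|\pi^0_\lambda)\le\beta^2/Z^2\le2\beta^2$, which proves (ii). We also obtain

$$|\log(u^1(\lambda)/u^0(\lambda))-Ah(\lambda)|=|\log Z|\le2\beta\le A/50.$$

If $|y-\gamma(0)|\le W/10$, then $|\gamma(H(y))-\gamma(0)|\le W/5$, so $H(y)\le2W$ by (12). Hence $h\le1/200$ within $W/20$ of $\gamma(0)$. Likewise $h\ge199/200$ within $W/20$ of $\gamma(\ell)$. This proves (iii). ∎

## B Appendix for the Upper Bounds

The first lemma uses the hitting probability technique of Thiede et al. (2015). The notation is that of the proof of Theorem 2.

**Lemma 4 (Changing one row).** *On $\mathbb G_1$, let $\eta\le c_0/2$, and let $P,P'\in\mathcal B(\eta)$ differ in one row. Then $|\log T_a(P')-\log T_a(P)|\le C\eta$ for all $a$.*

*Proof.* In both matrices the entries between lattice neighbours are at least $c_0/2$, so both are irreducible. Let $k$ be the row in which they differ. We may assume that $k\ne a$, since $T_a$ does not involve row $a$.

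Let $q_j$ be the probability that the chain started at $j$ reaches $a$ before $k$, with $q_a=1$ and $q_k=0$. Let $T_{ak}$ be the determinant of $I-P$ with rows and columns $a,k$ removed. Neither $q$ nor $T_{ak}$ depends on row $k$. The Schur complement formula gives

$$T_a(P)=T_{ak}\Big\{1-P_{kk}-\sum_{j\ne a,k}P_{kj}(1-q_j)\Big\}=T_{ak}\sum_jP_{kj}q_j.$$

The last sum is the probability of reaching $a$ from $k$ before returning to $k$. For any $j\ne k$ it is at least $(c_0/2)^{|\lambda_j-\lambda_k|_1}q_j$. Indeed, the chain may follow a monotone lattice path to $j$, and then reach $a$ before $k$ if it has not met $a$ already. Therefore

$$\frac{T_a(P')}{T_a(P)}\le1+2\eta\sum_jF_{kj}^\zeta(2/c_0)^{|\lambda_j-\lambda_k|_1}\le1+C\eta,$$

by Lemma 1(b) with a large $s$. Exchanging $P$ and $P'$ completes the proof. ∎

**Lemma 5 (Interpolation).** *On $\mathbb G_1$, suppose that $N_i\ge n$ for all $i$, and let $\tilde u(\lambda)=\sum_iu_i\hat\pi_i(\kappa(\cdot,\lambda))$. For every unit lattice cube $Q\subset\Lambda$,*

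$$\mathbb E\sup_Q|\tilde u/u-1|^2\le C/n.$$

*Proof.* For $I\subset\{1,\dots,p\}$, let $\partial_I$ differentiate once in each coordinate of $\lambda$ indexed by $I$. Applying the one-dimensional Sobolev inequality in each coordinate gives $\sup_Q|g|^2\le C\sum_I\int_Q|\partial_Ig|^2$ for smooth $g$.

We have $\partial_I\kappa=\kappa\prod_{k\in I}(\theta-\lambda)_k$. Lemma 1(b), with $s=p+2$ and $x=\lambda_i$, therefore gives

$$|\partial_I\kappa(\theta,\lambda)|\le e^{p|\theta-\lambda|}\kappa(\theta,\lambda)\le C\exp\{C|\theta-\lambda_i|-2|\lambda-\lambda_i|\}.$$

This permits differentiation under the integral in (1), so $\partial_I(\tilde u-u)(\lambda)$ has mean zero. By Lemma 1(a), its variance is at most

$$\frac Cn\sum_iu_i^2e^{-4|\lambda-\lambda_i|}\le\frac{Cu(\lambda)^2}n.$$

The claim follows because $u$ varies by a bounded factor on $Q$. ∎

## C Appendix for the Asymptotic Variance

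To avoid a logarithmic loss, we use wide valleys only between strands that are far apart along the ridge. We do this by inserting gaps into a space-filling curve, an idea that goes back to Osgood (1903).

**Lemma 6 (A Hilbert curve with gaps).** *For $R\ge C$ there is a self-avoiding nearest-neighbour path in $\mathbb G_1$ that satisfies (10).*

*Proof.* Let $K$ be the largest integer with $(1+8p)2^K\le R$. We use a Hilbert ordering of $\{0,\dots,2^K-1\}^p$. In such an ordering, consecutive points are lattice neighbours, and the points of each dyadic subcube are visited consecutively (see Alber and Niedermeier, 2000). Define

$$g(y)=y+8p\sum_{k\ge1}\lfloor y/2^k\rfloor\le(1+8p)y.$$

Then $g(y)-g(y-1)=1+8p\nu$, where $2^\nu$ is the largest power of two dividing $y$. Apply $g$ to each coordinate, and join consecutive images by straight lattice segments. Distinct edges map to segments with disjoint interiors, and these interiors contain no image point. We obtain a self-avoiding path in $\mathbb G_1$ of length $\ell\ge2^{Kp}-1\ge cR^p$.

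Consider two points $x_t,x_{t'}$ at distance $r>0$, and put $k=\lceil r/(8p)\rceil$. We claim that

$$|t-t'|\le2r+2^{kp}(1+8pk).\tag{13}$$

If $k\ge K$, the right side is at least $\ell$, so suppose that $k<K$.

Call the intervals $[g(j2^k),\,g((j+1)2^k-1)]$ *blocks*, and call their products *boxes*. Consecutive blocks are separated by gaps of length at least $1+8pk>r$. The path visits each box in a single stretch of at most $2^{kp}(1+8pk)$ steps. Between boxes it follows straight *links*. Each link crosses one gap in one coordinate, while its other coordinates lie in blocks. At most one link joins any two boxes.

In each coordinate, the interval between $x_t$ and $x_{t'}$ meets at most one block. Suppose first that it meets one in every coordinate. These blocks define a box, and each of the two points lies either in that box or on a link at most $r$ steps from it. This gives (13).

Otherwise, in some coordinate both points lie inside the same gap. Both are then on links that cross this gap, and their other coordinates lie in the same blocks. The two links join the same boxes and so coincide, giving $|t-t'|\le r$.

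Finally, $2^{kp}\le2^{p+r/8}$ and $8pk\le r+8p$. The right side of (13) is therefore at most $Ce^{r/8}$. ∎

## D Technical Lemmas

*Proof of Lemma 1.* (a) We have $u(\lambda)=\int e^{-V(\lambda+x)}\varphi(x)\,dx$. By (LogLip), moving $\lambda$ to $\lambda'$ changes the integrand by a factor of at most $e^{|\lambda-\lambda'|}$. The other claims follow from $e^{-|x|}\le e^{V(\lambda)-V(\lambda+x)}\le e^{|x|}$.

(b) Let $\bar\theta$ be the projection of $\theta$ on $\Lambda$. By convexity,

$$|\theta-\lambda|^2\ge|\theta-\bar\theta|^2+|\bar\theta-\lambda|^2.$$

At least $m^p$ grid points lie within $\sqrt p$ of $\bar\theta$, and hence within $|\theta-\bar\theta|+\sqrt p$ of $\theta$. Therefore

$$\kappa(\theta,\lambda)\le m^{-p}\exp\{p/2+\sqrt p\,|\theta-\bar\theta|-|\bar\theta-\lambda|^2/2\}.$$

Both $|\theta-\bar\theta|$ and $|\bar\theta-x|$ are at most $|\theta-x|$. In addition,

$$|\bar\theta-\lambda|^2/2\ge s|\bar\theta-\lambda|-s^2/2\ge s|x-\lambda|-s|\theta-x|-s^2/2.$$

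This proves the bound on $\kappa$. Taking $x=\lambda_i$ and integrating with (a) gives the bound on $F_{ij}$. On $\mathbb G_1$, the grid point nearest to $\theta$ has squared distance at most $|\theta-\bar\theta|^2+p/4$ from it, so $\kappa\le e^{p/8}$.

(c) The denominator of $\kappa$ is at most $Cm^p$. Hence $\kappa_j\ge cm^{-p}$ on the unit ball around $\lambda_i$. By (a), this ball has $\pi_i$-probability at least $c$. ∎
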